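\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\rH}{\mathring{H}}
\newcommand{\Cb}{C_{\mathrm{b}}}
\newcommand{\rC}{\mathring{C}_{\mathrm{b}}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{\bf The Koopman--Nemytskii Operator: Counterexamples and a Short Proof of a Corrected Existence Theorem}
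\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tang's Koopman--Nemytskii operator is meant to send the kernel features of a state and a feedback law to the feature of the next state. Its existence theorem asserts that, for every universal policy kernel, the adjoint closed-loop Koopman operator on a Sobolev-type space of order $s$ is a bounded linear function of the policy feature. We show that this is false, so no proof at the stated strength exists.
We then prove a corrected theorem. Under the same smoothness and compactness assumptions, the conclusion holds for a suitable universal kernel, which depends on the dynamics, if the next state is lifted at an order $\sigma>s+d_x/2$, where $d_x$ is the state dimension. The proof uses Fourier inversion and the Cauchy--Schwarz inequality, and the threshold cannot be lowered in general.
For sufficiently smooth, nondegenerate, finitely parameterized closed loops and a Sobolev policy kernel, we also construct the operator on the Hilbert tensor product, again with a loss of smoothness. Under a cone condition, this gives a single-step prediction error bound for dense samples.
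\end{abstract}

\section{Introduction}
Composition with a nonlinear map is a linear operation on functions. To exploit this in feedback design, consider the system
\[
x_{t+1}=f(x_t,a_t),\qquad x_t\in\X\subset\R^{d_x},\quad a_t\in\A\subset\R^{d_a},
\]
and a class $\UU$ of policies $u:\X\to\A$. Each policy has a closed loop $f_u=f(\cdot,u(\cdot))$ and a Koopman operator $K_ug=g\circ f_u$. Tang \cite{tang} proposed to linearize the dependence on $u$ as well, by passing to the canonical feature $\varphi_u$ in a reproducing kernel Hilbert space (RKHS) $\N_\varkappa$ on $\UU$.

The main theorem of that work \cite[Th.~3.1]{tang} asserts that, for smooth nondegenerate closed loops, compact $\UU$, and \emph{any} universal kernel $\varkappa$, there is a bounded linear operator
\begin{equation}\label{eq:claim}
T_1:\N_\varkappa\to\LL(\rH^s(\X),\rH^s(\X)),\qquad \varphi_u\mapsto K_u^*.
\end{equation}
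Here $\rH^s(\X)$ is a Sobolev-type RKHS with canonical features $\phi^s_x$. The Koopman--Nemytskii operator $T:\phi^s_x\otimes\varphi_u\mapsto\phi^s_{f_u(x)}$ is then defined from $T_1$.

\subsection{Motivation for revisiting the existence theorem}
Universality provides approximation in the supremum norm. The proof in \cite{tang} passes from a bound on $|\jb{v,\varphi_u}|$ for all $u$ to the same bound on $|\jb{v,h}|$ for all unit vectors $h\in\N_\varkappa$. This step bounds the RKHS norm of $v$ by its supremum norm, which is not valid. As we shall see, the statement itself has to change.

\subsection{Contributions of this work}
\begin{enumerate}
\item \emph{The theorem is false, for two separate reasons.} It fails for a smooth scalar system with a Gaussian policy kernel, whichever Sobolev orders are used to form the adjoint (Proposition~\ref{pr:gauss}). If the adjoint is taken in $\rH^s$ and $\UU$ is connected, it fails for every admissible system and every continuous kernel, unless all policies give the same closed loop (Proposition~\ref{pr:rigid}).
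\item \emph{Two changes repair it.} We choose the kernel according to $f$, and we lift the next state at an order $\sigma>s+d_x/2$. No further hypothesis is needed, the Jacobian condition of \cite{tang} can be dropped, and the threshold is sharp over the class of admissible systems (Theorem~\ref{th:main}). A single estimate, Proposition~\ref{pr:key}, replaces the three operator-continuity propositions and the duality argument of \cite{tang}.
\item \emph{Single-step learning survives for smoother observables.} For sufficiently smooth, nondegenerate parametric families and Sobolev policy kernels of order $r$, the operator $T$ exists with values in $\rH^{s+r}$ (Theorem~\ref{th:tensor}). Under a cone condition and for dense samples, the estimator of \cite{tang} then has an error proportional to $|x|$ (Theorem~\ref{th:error}).
\end{enumerate}

\subsection{Related works}
\paragraph{Koopman operators with inputs}
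The setting is that of \cite{tang}, and the spaces $\rH^s$ are due to Tang and Ye (see \cite[\S2.2]{tang}). The chain-rule argument of Proposition~\ref{pr:sub} is standard. It is used by K\"ohne et al.\ \cite{kohne} for autonomous systems and by Ye and Tang \cite{ye} on joint state--input spaces. Bevanda et al.\ \cite{bevanda} use universality to approximate control Koopman operators, and Lazar \cite{lazar} constructs an exact operator into a product of $L^2$ spaces. Morris, Ye and Tang \cite{morris} state an open-loop Sobolev tensor-product model with no loss of smoothness. Their Lemma~5 estimates the tensor norm by derivatives of total order at most $s$. That norm also contains higher mixed derivatives, and we do not use their result.

\paragraph{Composition operators and kernels}
Estimating a composition by expanding the outer function in exponentials is a classical device; see \cite{runst} for the general theory. Ishikawa et al.\ \cite{ishikawa} build kernels on dynamical systems from Perron--Frobenius operators, and our kernel is of a similar kind. The gap $d_x/2$ is the one in Maurin's theorem on Hilbert--Schmidt embeddings \cite[Ch.~6]{adams}. Sch\"olpple and Steinwart \cite{scholpple} find such gaps for embeddings of function spaces into RKHSs. Proposition~\ref{pr:rigid} is an analogue of Berkson's isolation theorem on Hardy spaces \cite{berkson}. Proportional error bounds for kernel Koopman models appear in Bold et al.\ \cite{bold}; our proof of one follows the polynomial reproduction method of \cite{wendland}.

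\subsection{Organization of the paper and notations}
Standard facts are collected in \S\ref{sec:pre}. The counterexamples and existence theorems are in \S\ref{sec:KN}, the error bound is in \S\ref{sec:learn}, and \S\ref{sec:end} concludes.

\paragraph*{Notations}
We write $\jb{\xi}=(1+|\xi|^2)^{1/2}$, and $\lesssim$ for an inequality up to a constant depending only on the fixed system, sets, kernels and orders. Spaces are real, and are complexified when exponentials appear. A vector-valued function belongs to a space if its components do.

\section{Preliminaries}\label{sec:pre}
\subsection{Sobolev--Hilbert spaces}
On $\R^N$ we use the normalization
\[
\gamma(z)=\int\hat\gamma(\xi)e^{\ii\xi^\top z}\dd\xi,\qquad
\|\gamma\|_{H^\sigma}^2=\int\jb{\xi}^{2\sigma}|\hat\gamma(\xi)|^2\dd\xi .
\]
Let $Z\subset\R^N$ be compact and $\sigma>N/2$. The space $H^\sigma(Z)$ consists of the restrictions of functions $\gamma\in H^\sigma(\R^N)$. The space $\rH^\sigma(Z)$ consists of the functions $z\mapsto z^\top\gamma(z)$ on $Z$ with $\gamma\in H^\sigma(\R^N)^N$. In both cases the norm is the infimum of $\|\gamma\|_{H^\sigma}$ over all representations.

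The spaces $\Cb^\sigma$ and $\rC^\sigma$ on a subset of $\R^N$ are formed in the same way from functions with bounded continuous derivatives up to order $\sigma$ (H\"older spaces for fractional $\sigma$). For an integer $n$, $\|h\|_{C^n(\X)}$ is the supremum on $\X$ of the derivatives of order at most $n$.

\begin{fact}[Sobolev calculus \cite{adams,bergh}]\label{f:sob}
Let $\X\subset\R^d$ be the closure of a bounded Lipschitz open set, $s>d/2$, and $n=\lceil s\rceil$.
\begin{enumerate}
\item[(a)] Multiplication is bounded on $H^s(\X)$. Hence $\rH^s(\X)$ embeds in $H^s(\X)$, and $\|gh\|_{\rH^s}\lesssim\|g\|_{\rH^s}\|h\|_{H^s}$.
\item[(b)] $\|h\|_{H^s(\X)}\lesssim\|h\|_{L^2(\X)}^{1-s/n}\|h\|_{H^n(\X)}^{s/n}\lesssim\|h\|_{C^0(\X)}^{1-s/n}\|h\|_{C^n(\X)}^{s/n}$.
\item[(c)] A linear map that is bounded from $H^\sigma(\R^d)$ to $H^\sigma(\R^N)$ for $\sigma=0$ and $\sigma=k$ is bounded for all $\sigma\in[0,k]$.
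\end{enumerate}
\end{fact}

For $k>s>d/2$, the bound $\jb{\xi}\ge|\xi|$ and a rescaling give
\begin{equation}\label{eq:scale}
\int_{\R^d}\min\{1,\epsilon|\xi|\}^{2k}\jb{\xi}^{-2s}\dd\xi\lesssim\epsilon^{2s-d}\qquad(\epsilon>0).
\end{equation}

\subsection{Reproducing kernel Hilbert spaces}
\begin{fact}[Feature maps {\cite[Th.~4.21]{steinwart}}]\label{f:feat}
If $\kappa(z,z')=\jb{\Psi_z,\Psi_{z'}}$ for a map $\Psi$ into a Hilbert space $\mathcal E$, then the RKHS $\N_\kappa$ consists of the functions $z\mapsto\jb{e,\Psi_z}$ with $e\in\mathcal E$. The norm is the least $\|e\|$ over all representations.
\end{fact}

Thus $\N_{\kappa+\kappa'}\supset\N_\kappa$. Also, $H^\sigma(Z)$ has the kernel $k_\sigma(z,z')=\int\jb{\xi}^{-2\sigma}e^{\ii\xi^\top(z-z')}\dd\xi$, and $\rH^\sigma(Z)$ has the linear--radial kernel $(z^\top z')k_\sigma(z,z')$, whose canonical features we denote by $\phi^\sigma_z$. A Hilbert tensor product of RKHSs has the product kernel. Hence $\rH^s(\X)\otimes H^r(\V)$ consists of the functions $x^\top\gamma(x,v)$ on $\X\times\V$, normed by the least value of $\|\gamma\|_{s,r}$, where
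\begin{equation}\label{eq:mixed}
\|\gamma\|_{s,r}^2=\iint\jb{\xi}^{2s}\jb{\omega}^{2r}|\hat\gamma(\xi,\omega)|^2\dd\xi\dd\omega\le\|\gamma\|_{H^{s+r}}^2 .
\end{equation}
Kernels with equivalent norms, such as Wendland's, change only the constants below.

A continuous kernel on a compact metric space $\UU$ is \emph{universal} if its RKHS is dense in $C(\UU)$. One always exists: take $\sum_{j\ge1}2^{-j}h_j(u)h_j(u')$, with $(h_j)$ dense in the unit ball of $C(\UU)$. The canonical feature map of a continuous kernel is continuous in norm.

\section{Koopman--Nemytskii Operator}\label{sec:KN}
The following are the conditions on the system in \cite[Assumptions~3.1 and 3.2]{tang}. We include the smoothness of $f$, which that paper uses through its Proposition~3.1.

\begin{assumption}\label{a:smooth}
$\X$ is the closure of a bounded Lipschitz open set, $s>d_x/2$, $f\in\rC^{s+1}(\X\times\A,\X)$, and $\UU$ is compact in $\rC^{s+1}(\X,\A)$.
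\end{assumption}
\begin{assumption}\label{a:jac}
$\inf_{x\in\X,\,u\in\UU}|\det\D f_u(x)|>0$.
\end{assumption}

\begin{definition}
A kernel $\varkappa$ on $\UU$ \emph{linearizes the system at order $\sigma\ge s$} if every $K_u:\rH^\sigma(\X)\to\rH^s(\X)$ is bounded and there is a bounded linear operator
\[
T_1:\N_\varkappa\to\LL(\rH^s(\X),\rH^\sigma(\X)),\qquad T_1\varphi_u=K_u^*\quad(u\in\UU).
\]
\end{definition}

In that case the reproducing property gives $(T_1\varphi_u)\phi^s_x=\phi^\sigma_{f_u(x)}$. The definition and later use of $T$ in \cite{tang} require $\sigma=s$. However, that paper first forms the adjoint with $\sigma=s+1$ and then regards it as an operator into $\rH^s$. Our first counterexample covers both readings of \eqref{eq:claim}.

\subsection{Dependence of the Koopman operator on the policy}
\begin{proposition}[Universality is not enough]\label{pr:gauss}
There are a scalar system satisfying Assumptions~\ref{a:smooth} and \ref{a:jac} for every $s>1/2$, and a universal kernel with $\varkappa(u,u)=1$, such that no bounded linear map from $\N_\varkappa$ to a normed space sends every $\varphi_u$ to $K_u^*$. This holds whichever orders are used to form the adjoint.
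\end{proposition}
\begin{proof}
Let $\X=\A=[-1,1]$. Let $\theta(a)=e^{-1/(a-1/2)}$ for $a>1/2$ and $\theta(a)=0$ otherwise. Put
\[
f(x,a)=x/2+\theta(a),\qquad u_v(x)=vx\quad(0\le v\le1),\qquad \varkappa(u_v,u_{v'})=e^{-(v-v')^2}.
\]
The assumptions hold because $\theta(a)/a$ is smooth, $0\le\theta\le e^{-2}$ on $\A$, and $f_{u_v}'\ge1/2$. By Fact~\ref{f:feat}, $\N_\varkappa$ consists of the functions $e^{-v^2}\sum_jc_j(\sqrt2v)^j/\sqrt{j!}$ with $c\in\ell^2$. They are analytic, and they are dense in $C([0,1])$ by the Weierstrass theorem.

Suppose $T_1$ is such a map, and let $L$ be a bounded functional on its target. By the Riesz theorem, $v\mapsto L(T_1\varphi_{u_v})$ belongs to $\N_\varkappa$. It is constant on $[0,1/2]$, where $f_{u_v}(x)=x/2$, and therefore constant on $[0,1]$. Since $L$ is arbitrary, $K_{u_1}^*=K_{u_0}^*$. But $K_{u_1}\id=f_{u_1}\ne f_{u_0}=K_{u_0}\id$.
\end{proof}

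\begin{proposition}[A loss of smoothness is necessary]\label{pr:rigid}
Let Assumptions~\ref{a:smooth} and \ref{a:jac} hold and let $\UU$ be connected. If a continuous kernel linearizes the system at order $s$, then $f_u$ does not depend on $u$.
\end{proposition}
\begin{proof}
Since $K_u^*=T_1\varphi_u$, the map $u\mapsto K_u$ is continuous in operator norm. Fix $u_0\in\UU$ and an interior point $x_0$ with $y_0:=f_{u_0}(x_0)\ne0$; constants in this proof may depend on them. Take a unit vector $e$ and an integer $k>s$, and set
\[
\ell_\epsilon(h)=\sum_{j=0}^k(-1)^j\binom kj h(x_0+j\epsilon e).
\]
This functional has the Fourier multiplier $(1-e^{\ii\epsilon\xi^\top e})^k$. Cauchy--Schwarz and \eqref{eq:scale} therefore give $|\ell_\epsilon(h)|\lesssim\epsilon^{s-d_x/2}\|h\|_{\rH^s}$ for small $\epsilon$.

As $\D f_{u_0}(x_0)e\ne0$, there is $c>0$ with $|f_{u_0}(x_0+j\epsilon e)-y_0|\ge c\epsilon$ for $1\le j\le k$ and small $\epsilon$. Choose a smooth $b$ supported in $\{|y|<c\}$ with $b(0)=1$, and let $g_\epsilon(y)=(y^\top y_0)\,b((y-y_0)/\epsilon)$. Then
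\[
\|g_\epsilon\|_{\rH^s}\lesssim\epsilon^{d_x/2-s},\qquad \ell_\epsilon(K_{u_0}g_\epsilon)=|y_0|^2 .
\]
If $f_u(x_0)\ne y_0$, then $\ell_\epsilon(K_ug_\epsilon)=0$ for small $\epsilon$. Hence $\|K_u-K_{u_0}\|\ge c'$, with $c'>0$ independent of $u$.

By norm continuity, the closed set $\{u:f_u(x_0)=y_0\}$ contains a neighborhood of $u_0$. The same argument applies at each of its points, so it is open and equals $\UU$. Thus, at every interior point $x_0$, the map $u\mapsto f_u(x_0)$ is either identically zero or a nonzero constant. Interior points are dense in $\X$, which finishes the proof.
\end{proof}

A bounded $T$ on the tensor product yields a bounded $T_1$ by $(T_1\varphi)h=T(h\otimes\varphi)$. Both obstructions therefore apply to $T$ as well.

\subsection{The corrected existence theorem}
Let $n=\lceil s\rceil$. Call a family of maps $w_u:\X\to\R^N$ \emph{regular} if $u\mapsto w_u$ is continuous from $\UU$ into both $\rH^s(\X)$ and $C^n(\X)$.

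Under Assumption~\ref{a:smooth}, the graphs $w_u=(\id,u)$ are regular, since $n<s+1$. So are the closed loops. Indeed, writing $f(z)=P(z)z$ with $P\in\Cb^{s+1}$, we have $f_u=P(w_u)w_u$. The factor $P(w_u)$ depends continuously on $u$ in $C^n(\X)\subset H^s(\X)$ by the chain rule, and Fact~\ref{f:sob}(a) applies.

\begin{proposition}[Linearization of substitution]\label{pr:key}
Let Assumption~\ref{a:smooth} hold, let $(w_u)$ be a regular family with values in a compact set $Z\subset\R^N$, and let $\sigma>s+N/2$. Then
\[
\varkappa_w(u,u')=\operatorname{Re}\int_{\R^N}\big\langle w_ue^{\ii\xi^\top w_u},\,w_{u'}e^{\ii\xi^\top w_{u'}}\big\rangle_{\rH^s(\X)^N}\,\jb{\xi}^{-2\sigma}\dd\xi
\]
is a continuous kernel on $\UU$. For every $g\in\rH^\sigma(Z)$ and finitely many $c_j\in\R$, $u_j\in\UU$,
\begin{equation}\label{eq:key}
\Big\|\sum_jc_j\,g\circ w_{u_j}\Big\|_{\rH^s(\X)}^2\le\|g\|_{\rH^\sigma(Z)}^2\sum_{j,l}c_jc_l\,\varkappa_w(u_j,u_l).
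\end{equation}
\end{proposition}
\begin{proof}
Put $\Phi_u(\xi)=\jb{\xi}^{-\sigma}w_ue^{\ii\xi^\top w_u}$. The exponential has modulus one and $C^n$ norm $\lesssim\jb{\xi}^n$, uniformly in $u$. By Fact~\ref{f:sob}(a,b), $\Phi_u(\xi)\in\rH^s(\X)^N$ is continuous in $(u,\xi)$ and has norm $\lesssim\jb{\xi}^{s-\sigma}$. This bound is square integrable. By dominated convergence, $u\mapsto\Phi_u$ is continuous into $L^2(\R^N;\rH^s(\X)^N)$. Hence $\varkappa_w(u,u')=\operatorname{Re}\jb{\Phi_u,\Phi_{u'}}$ is a continuous kernel.

Write $g(z)=z^\top\gamma(z)$ with $\|\gamma\|_{H^\sigma}=\|g\|_{\rH^\sigma}$. Fourier inversion gives, pointwise on $\X$,
\[
\sum_jc_j\,g\circ w_{u_j}=\int\jb{\xi}^\sigma\hat\gamma(\xi)^\top\sum_jc_j\Phi_{u_j}(\xi)\dd\xi .
\]
By Cauchy--Schwarz, the integral converges absolutely in $\rH^s(\X)$ and has norm at most $\|\gamma\|_{H^\sigma}\|\sum_jc_j\Phi_{u_j}\|_{L^2}$. This is \eqref{eq:key}.
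\end{proof}

\begin{theorem}[Existence and sharpness]\label{th:main}\leavevmode
\begin{enumerate}
\item[(i)] Under Assumption~\ref{a:smooth}, for every $\sigma>s+d_x/2$ there is a universal kernel $\varkappa$, depending on $f$ and satisfying $\varkappa(u,u)\le1$, that linearizes the system at order $\sigma$.
\item[(ii)] For every $d_x\ge1$ and $s>d_x/2$, there is a system satisfying Assumptions~\ref{a:smooth} and \ref{a:jac} that no continuous kernel linearizes at any order $\sigma\in[s,s+d_x/2]$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Apply Proposition~\ref{pr:key} with $w_u=f_u$ and $Z=\X$. Take any universal kernel $\varkappa_0$ and set $\varkappa=(\varkappa_0+\varkappa_w)/M$, with $M$ so large that $\varkappa(u,u)\le1$. This kernel is universal because $\N_\varkappa\supset\N_{\varkappa_0}$. By \eqref{eq:key}, each $K_u$ is bounded and
\[
\Big\|\sum_jc_jK_{u_j}^*\Big\|=\Big\|\sum_jc_jK_{u_j}\Big\|\le\sqrt M\,\Big\|\sum_jc_j\varphi_{u_j}\Big\|.
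\]
So $\varphi_u\mapsto K_u^*$ is well defined and bounded on the span of the features, and it extends to $\N_\varkappa$ by continuity.

(ii) Write $d=d_x$. Let $\X=[-1,1]^d$, $\A=[-\frac12,\frac12]^d$ and $f(x,a)=x/2+a$. Choose $\chi\in C_c^\infty(\R^d\setminus\{0\})$ with $0\le\chi\le1$ and $\chi=1$ on $[\frac14,1]^d$. Since $\chi(x)=x^\top(x\chi(x)/|x|^2)$, it lies in $\rC^{s+1}$. Take the policies $u_v=\chi v$ with $v\in\V=[0,\delta]^d$. Both assumptions hold for small $\delta\le1/2$.

Fix $b\in C_c^\infty((\frac12,1)^d)$ with $\int b=1$, and put
\[
g_\xi(y)=\chi(y)e^{\ii\xi^\top y},\qquad \ell_\xi(h)=\int b(x)e^{-\ii\xi^\top x/2}h(x)\dd x .
\]
For any real $\tau$, a fixed test function multiplied by $e^{\ii\xi^\top x}$ has $H^\tau$ norm $\lesssim\jb{\xi}^\tau$, because $\jb{\xi+\omega}^\tau\lesssim\jb{\xi}^\tau\jb{\omega}^{|\tau|}$. Taking $\tau=\sigma$ and $\tau=-s$ gives
\[
\|g_\xi\|_{\rH^\sigma}\lesssim\jb{\xi}^\sigma,\qquad |\ell_\xi(h)|\lesssim\jb{\xi}^{-s}\|h\|_{\rH^s}.
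\]
On the support of $b$ we have $f_{u_v}(x)=x/2+v\in[\frac14,1]^d$. Hence $\ell_\xi(K_{u_v}g_\xi)=e^{\ii\xi^\top v}$.

Suppose a continuous kernel linearizes this system at order $\sigma$. Then $\varphi_u\mapsto K_u$ extends to a bounded linear map $S$, which we complexify. For $\xi\in(2\pi/\delta)\mathbb Z^d$, let $\psi_\xi=\delta^{-d}\int_\V e^{-\ii\xi^\top v}\varphi_{u_v}\dd v$. We obtain
\[
1=\ell_\xi\big((S\psi_\xi)g_\xi\big)\lesssim\|S\|\,\jb{\xi}^{\sigma-s}\|\psi_\xi\| .
\]
Bessel's inequality gives $\sum_\xi\|\psi_\xi\|^2\le\max_u\varkappa(u,u)<\infty$. Therefore $\sum_\xi\jb{\xi}^{2(s-\sigma)}<\infty$, which forces $\sigma>s+d/2$.
\end{proof}

For $d_x=1$, part (i) allows $\sigma=s+1$, the order at which \cite{tang} first forms the adjoint.

\subsection{Model-free kernels and the tensor product}
When $f$ is unknown, the kernel should not depend on it. Also, a bounded bilinear map need not extend to the Hilbert tensor product; the inner product of $\ell^2$ is an example. So $T$ does not follow formally from $T_1$. With more smoothness, both points are handled by the following standard estimate.

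\begin{proposition}[Composition with a submersion]\label{pr:sub}
Let $Z\subset\R^N$ be compact and $\sigma>N/2$. Let $F:\R^N\to\R^d$ and $P:\R^N\to\R^{d\times N'}$ be of class $C^{\lceil\sigma\rceil}$, with $\operatorname{rank}\D F=d$ on $Z$. Then there is a bounded linear map $W:H^\sigma(\R^d)^d\to H^\sigma(\R^N)^{N'}$ such that $W\gamma=P^\top(\gamma\circ F)$ on $Z$.
\end{proposition}
\begin{proof}
Choose $\chi\in C_c^\infty(\R^N)$, equal to $1$ on $Z$ and supported where $\D F$ has rank $d$. Set $W\gamma=\chi P^\top(\gamma\circ F)$. Near each point of $\operatorname{supp}\chi$, the map $F$ forms the first $d$ components of a $C^1$ diffeomorphism. A finite cover, a change of variables and Fubini's theorem give $\int_{\operatorname{supp}\chi}|h\circ F|^2\lesssim\int_{\R^d}|h|^2$.

Let $k=\lceil\sigma\rceil$. For smooth $\gamma$, each derivative of $W\gamma$ of order at most $k$ is a sum of terms $(\D^\alpha\gamma)\circ F$, $|\alpha|\le k$, with bounded coefficients supported in $\operatorname{supp}\chi$. So $W$ is bounded on $L^2$ and, by density, on $H^k$. Fact~\ref{f:sob}(c) completes the proof.
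\end{proof}

\begin{remark}[A kernel independent of the dynamics]
Let Assumptions~\ref{a:smooth} and \ref{a:jac} hold, $\sigma>s+(d_x+d_a)/2$, and $f(z)=P(z)z$ with $P\in\Cb^{\lceil\sigma\rceil}$. Take $w_u=(\id,u)$ and the compact set $Z=\bigcup_uw_u(\X)$. Since $\D f_u=\D f(w_u)\D w_u$ is invertible, $\D f$ has rank $d_x$ on $Z$. If $g(y)=y^\top\gamma(y)$, Proposition~\ref{pr:sub} gives $g(f(z))=z^\top W\gamma(z)$ on $Z$, so $\|g\circ f\|_{\rH^\sigma(Z)}\lesssim\|g\|_{\rH^\sigma(\X)}$. Now $K_ug=(g\circ f)\circ w_u$, and the proof of Theorem~\ref{th:main}(i) applies with this $\varkappa_w$, which does not involve $f$.
\end{remark}

For the tensor product we use a finite parameterization $u(\cdot|v)$ and place the kernel on the parameters.

\begin{assumption}\label{a:par}
$\X\subset\R^{d_x}$ and $\V\subset\R^{d_v}$ are compact, $s>d_x/2$, $r>d_v/2$, and $\N_\varkappa=H^r(\V)$ with equivalent norms. The closed loop $f(x,u(x|v))\in\X$ is the restriction to $\X\times\V$ of $F(x,v)=P(x,v)x$, where $P\in\Cb^{\lceil s+r\rceil}(\R^{d_x+d_v})$ and $\det\D_xF\ne0$ on $\X\times\V$.
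\end{assumption}

\begin{theorem}[Koopman--Nemytskii operator]\label{th:tensor}
Under Assumption~\ref{a:par}, there is a bounded linear operator
\[
T:\rH^s(\X)\otimes\N_\varkappa\to\rH^{s+r}(\X),\qquad \phi^s_x\otimes\varphi_v\mapsto\phi^{s+r}_{F(x,v)} .
\]
\end{theorem}
\begin{proof}
Apply Proposition~\ref{pr:sub} with $Z=\X\times\V$ and $\sigma=s+r$. If $g(y)=y^\top\gamma(y)$, then $g(F(x,v))=x^\top W\gamma(x,v)$ on $Z$. By \eqref{eq:mixed}, the map $g\mapsto g\circ F$ is bounded from $\rH^{s+r}(\X)$ to the tensor product. Its adjoint $T$ satisfies $\jb{g,T(\phi^s_x\otimes\varphi_v)}=g(F(x,v))$ for every $g$, as required.
\end{proof}

\section{Learning of Koopman--Nemytskii Operator}\label{sec:learn}
\subsection{Problem setting}
Let Assumption~\ref{a:par} hold. For $z=(x,v)\in Z=\X\times\V$, write $\bar\phi_z=\phi^s_x\otimes\varphi_v$. The data are points $z_1,\dots,z_m\in Z$ and their successors $y_i=F(z_i)$, with fill distance $\eta=\sup_{z\in Z}\min_i|z-z_i|$.

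Let $\Pi$ be the orthogonal projection onto the span of the $\bar\phi_{z_i}$. Then $\Pi\bar\phi_z=\sum_i\alpha_i(z)\bar\phi_{z_i}$, where $\alpha(z)=G^\dagger[\jb{\bar\phi_{z_i},\bar\phi_z}]_i$ and $G^\dagger$ is the pseudoinverse of the Gram matrix. The estimator given by kernel extended dynamic mode decomposition (kernel EDMD) is $\hat T=T\Pi$. It predicts
\[
\hat g(z)=\jb{g,\hat T\bar\phi_z}=\sum_i\alpha_i(z)g(y_i).
\]
This formula does not involve the order of the output space, so it is the same single-step predictor as in \cite[\S4.2]{tang}.

\subsection{Kernel EDMD and its generalization error}
\begin{fact}[Local polynomial reproduction {\cite[Th.~3.14]{wendland}}]\label{f:poly}
Let $Z$ be compact and satisfy an interior cone condition, and let $k\in\mathbb N$. There are $\eta_0,C>0$ with the following property. If $\eta\le\eta_0$, then for each $z\in Z$ there are weights $\lambda_i$ such that $\sum_i|\lambda_i|\le C$, $\lambda_i=0$ when $|z_i-z|>C\eta$, and $q(z)=\sum_i\lambda_iq(z_i)$ for all polynomials $q$ of degree at most $k$.
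\end{fact}

\begin{theorem}[Single-step prediction error]\label{th:error}
Let Assumption~\ref{a:par} hold, let $\X\times\V$ satisfy an interior cone condition, and put $\nu=\min\{s-d_x/2,\ r-d_v/2\}$. If $\eta$ is sufficiently small, then for all $g\in\rH^{s+r}(\X)$ and $(x,v)\in\X\times\V$,
\[
|\hat g(x,v)-g(F(x,v))|\lesssim\eta^\nu\,\|T\|\,\|g\|_{\rH^{s+r}}\,|x| .
\]
\end{theorem}
\begin{proof}
The error $h=g\circ F-\hat g$ equals $(\id-\Pi)T^*g$. It vanishes at every $z_i$ and has norm at most $\|T\|\|g\|$. By homogeneity, it suffices to show $|h(z_0)|\lesssim\eta^\nu|x_0|$ at each $z_0=(x_0,v_0)\in Z$ when $h=x^\top\gamma$ with $\|\gamma\|_{s,r}\le1$.

Fix an integer $k>\max\{s,r\}$. Let $p$ be the Taylor polynomial of degree $k-1$ at $z_0$ of the part of $\gamma$ with frequencies $\zeta=(\xi,\omega)$, $|\zeta|\le1/\eta$. For $|z-z_0|\le(C+1)\eta$, Taylor's formula for the exponential gives
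\[
|\gamma(z)-p(z)|\lesssim\int\min\{1,\eta|\zeta|\}^k|\hat\gamma(\zeta)|\dd\zeta\lesssim\eta^{s-d_x/2}+\eta^{r-d_v/2}\lesssim\eta^\nu .
\]
The middle step uses $\min\{1,\eta|\zeta|\}\le\min\{1,\eta|\xi|\}+\min\{1,\eta|\omega|\}$, Cauchy--Schwarz and \eqref{eq:scale}.

The polynomial $q(z)=x^\top p(z)$ therefore satisfies $|h(z)-q(z)|\lesssim|x|\eta^\nu$ at the points of $Z$ in this ball. It remains to show $|q(z_0)|\lesssim|x_0|\eta^\nu$.

Since $h(z_i)=0$, we have $|q(z_i)|\lesssim(|x_0|+\eta)\eta^\nu$ at the samples in the ball. Fact~\ref{f:poly} extends this bound to $Z\cap B(z_0,\eta)$, which contains a cone with vertex $z_0$, radius $\eta$ and fixed angle. After rescaling by $\eta$, the equivalence of norms on polynomials of degree at most $k$ yields
\[
|q|+\eta|\nabla q|\lesssim(|x_0|+\eta)\eta^\nu\quad\text{on all of }B(z_0,\eta).
\]
If $|x_0|\ge\eta$, this is the required bound. If $|x_0|<\eta$, then $B(z_0,\eta)$ contains $(0,v_0)$, where $q$ vanishes, and the gradient bound gives $|q(z_0)|\lesssim|x_0|\eta^\nu$.
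\end{proof}

\begin{remark}[Scope]
When $r-d_v/2\ge s-d_x/2$, the exponent is the $s-d_x/2$ stated in \cite[Th.~4.1]{tang}. The coordinate functions belong to $\rH^{s+r}(\X)$, so the bound covers state prediction. The multi-step and cost bounds in \cite[Ths.~4.2 and 4.3]{tang} feed the output of $T$ back into $T$ and so rely on $\sigma=s$. We do not recover them here.
\end{remark}

\section{Conclusion}\label{sec:end}
The existence theorem of \cite{tang} cannot be proved as stated: an arbitrary universal kernel does not suffice, and the state and its successor cannot in general be lifted at the same Sobolev order. Under the original smoothness and compactness assumptions, one Fourier estimate gives a valid version with a kernel adapted to the dynamics and any loss of smoothness greater than $d_x/2$. No smaller loss works for all admissible systems. For sufficiently smooth, nondegenerate parametric families, Sobolev policy kernels give the tensor-product operator and, under a cone condition and dense sampling, justify the original single-step predictor on smoother observables.

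\end{document}
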